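# The Limits of Learning with Nested Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for nested differences that hold for every choice of the underlying intersection-closed class. Let this class be fixed in advance, let $d$ be its VC-dimension, and let $K$ be the number of shells. To express the targets over $n$ Boolean variables one needs $Kd=2^{\Omega(n)}$ for halfspaces, even with a constant margin, $Kd=2^{\Omega(\sqrt n)}$ for DNF formulas, and $Kd=n^{\Omega(\log n/\log\log n)}$ for decision trees with $n$ leaves. For monomials one needs $d=\Omega(n/\log^2(nK))$. Thus no change of representation with polynomially many shells improves the malicious noise rate guaranteed by Auer's theorem for monomials by more than a factor $O(\log^2 n)$. The same bounds hold if the targets only have to be approximated, under every distribution, within the noise rate of that theorem.

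In the on-line model we consider all deterministic learners whose hypotheses are nested differences over some fixed class, with $K$ and $d$ polynomial in $n$. On nested differences of $4n$ rectangles in dimension $n$, each of them can be forced to make $\Omega(n)$ mistakes per noisy counterexample. This is optimal up to a constant factor if running time is disregarded.

## 1 Introduction and preliminaries

Nested differences of intersection-closed classes, introduced by Helmbold, Sloan, and Warmuth [10], give one of the few general methods for distribution-free learning. The method covers rectangles, parities, decision lists [17], and, through decision lists, decision trees [5] and DNF formulas [6]. Auer [3] made it robust against noise. For nested differences with $K$ shells over a class of VC-dimension $d$, his PAC algorithm tolerates every malicious noise rate below $\epsilon/(4d)$. The number of shells enters only the sample size and the running time.

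This makes the choice of the underlying class important. A target class can be written as nested differences in many ways, using new features, sub-spaces over any field, or closure operators with no algebraic structure at all. Could a clever choice trade many shells for a small $d$, and so raise the tolerable noise rate? Could it make DNF formulas or halfspaces learnable by closures in polynomial time?

We show that the answer to both questions is no. Our bounds use no complexity assumption and do not require closures to be efficiently computable. They are limits of this method and of this kind of hypothesis, and not of all efficient learning algorithms.

All domains are finite, logarithms have base 2, and $[q]=\{1,\dots,q\}$. A concept $F\subseteq X$ is identified with its labeling function $X\to\{+,-\}$.

### 1.1 Learning models

In the malicious PAC model [12] the examples are drawn from an unknown distribution, and each is replaced with probability $\eta$ by an example of an adversary's choice. The learner has to find a hypothesis with error less than $\epsilon$. We use this model only through the theorem of Auer quoted above [3, Theorem 2.1].

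In the on-line model a deterministic learner $A$ proposes a hypothesis $H$ in each trial and may receive a counterexample $(x,l)$ with $H(x)\ne l$. The counterexample is noisy if $l$ is not the label that the target gives to $x$. As in [3], $\mathrm{MB}(A,\mathcal F,N)$ is the largest number of counterexamples that $A$ can receive when the target is in $\mathcal F$ and at most $N$ counterexamples are noisy. Clearly $\mathrm{MB}(A,\mathcal F,N)\ge N$.

### 1.2 Closures and bases

A class $\mathcal C$ on $X$ is *intersection-closed* if it contains $\emptyset$, $X$, and the intersection of any two of its members. The closure $\mathrm{CL}(S)$ is the least member of $\mathcal C$ that contains $S$. Throughout, $d\ge1$ is an integer upper bound on the VC-dimension of $\mathcal C$.

A *basis* of $S$ is a minimal subset $B$ with $\mathrm{CL}(B)=\mathrm{CL}(S)$. No $x\in B$ lies in $\mathrm{CL}(B\setminus\{x\})$, so $\mathrm{CL}(B')\cap B=B'$ for all $B'\subseteq B$. Hence $B$ is shattered and $|B|\le d$ [10]. A basis of a non-empty set is non-empty.

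We need a rule for choosing bases that is unaffected by the removal of other points. Let $z_1,\dots,z_t\in X$, with repetitions allowed, and write $\mathrm{CL}(I)$ for $\mathrm{CL}(\{z_i:i\in I\})$. Given $I\subseteq[t]$, start with $J=I$ and go through the $j\in I$ in increasing order, deleting $j$ from $J$ whenever $z_j\in \mathrm{CL}(J\setminus\{j\})$. Call the result $\mathrm{Bas}(I)$. It is a minimal subset of $I$ with closure $\mathrm{CL}(I)$, and so it has at most $d$ elements.

**Fact 1.1** *If $\mathrm{Bas}(I)\subseteq I'\subseteq I$, then $\mathrm{Bas}(I')=\mathrm{Bas}(I)$.*

**Proof.** Let $B=\mathrm{Bas}(I)$ and run the two procedures side by side. We show by induction that their current sets satisfy $J'=J\cap I'\supseteq B$. An index $j\in B$ is kept in the run on $I$, so $z_j\notin \mathrm{CL}(J\setminus\{j\})\supseteq \mathrm{CL}(J'\setminus\{j\})$, and it is kept in the run on $I'$. An index $j\in I'\setminus B$ is deleted in both runs, because $J'\setminus\{j\}\supseteq B$. □

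### 1.3 Shells and levels

For $K\ge1$ the class $\mathcal C^{(K)}$ consists of the nested differences
$$\langle C_1,\dots,C_K\rangle=C_1\setminus(C_2\setminus(\cdots\setminus C_K)),\qquad C_i\in\mathcal C.$$
After intersecting each shell with its predecessors we may assume $X=C_0\supseteq C_1\supseteq\dots\supseteq C_K$. The *level* of a point is $\lambda(x)=\max\{i:x\in C_i\}$. Its label is $\ell_{\lambda(x)}$, where $\ell_i$ is $+$ for odd $i$ and $-$ for even $i$. For $S\neq\emptyset$ let $\lambda(S)=\min_{x\in S}\lambda(x)$. Since the shells belong to $\mathcal C$,
$$\lambda(\mathrm{CL}(S))=\lambda(S). \tag{1}$$

Feature maps need no separate treatment. If $\varphi:X\to X'$ is any map and $\mathcal C$ is a class on $X'$, then the sets $\varphi^{-1}(C)$ form an intersection-closed class of no larger VC-dimension, and taking preimages preserves nested differences.

## 2 Lower bounds for the closure method in the malicious PAC model

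To learn a class $\mathcal F$ by Auer's theorem one would look for $\mathcal C$ and $K$ with $\mathcal F\subseteq\mathcal C^{(K)}$. Since the theorem tolerates noise, one might also settle for approximations of the targets and regard their errors as noise. The following definition allows for both.

**Definition 2.1** *The class $\mathcal C^{(K)}$* covers *$\mathcal F$ if for every $F\in\mathcal F$ and every distribution on $X$, some concept in $\mathcal C^{(K)}$ disagrees with $F$ with probability at most $1/(4d)$.*

The approximating concept may depend on the distribution. The class $\mathcal C$ may not.

**Theorem 2.2** *Let $\mathcal C$ be any intersection-closed class on $\{0,1\}^n$ with VC-dimension at most $d$, and suppose that $\mathcal C^{(K)}$ covers $\mathcal F$.*

- *(a) If $\mathcal F$ is the class of $k$-CNF formulas for a fixed $k\ge1$ (monomials for $k=1$), then $d=\Omega\big((n/\log^2(nK))^k\big)$.*
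- *(b) If $\mathcal F$ is the class of decision trees with at most $n$ leaves, then $Kd=n^{\Omega(\log n/\log\log n)}$.*
- *(c) If $\mathcal F$ is the class of read-once DNF formulas, then $Kd=2^{\Omega(\sqrt n)}$.*
- *(d) If $\mathcal F$ is the class of halfspaces $\{u: v\cdot u>0\}$, then $Kd=2^{\Omega(n)}$. This remains true if Definition 2.1 is required only for distributions on the points with $|v\cdot u|>\|v\|_2\|u\|_2/30$.*

**Remark 2.3** Monomials are rectangles. So by (a), with polynomially many shells the rate $\epsilon/(4d)$ cannot exceed $O(\epsilon\log^2 n/n)$ for rectangles in dimension $n$, or for their nested differences. The obvious representation already gives $\epsilon/(8n)$. On the examples in (d) the Perceptron algorithm makes at most 900 mistakes.

### 2.1 Proof of Theorem 2.2

We first remove the approximation. We then prove a general lower bound in terms of matchings, and finally exhibit the matchings.

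The first lemma is a form of Auer's observation that a noisy example accounts for at most two shells [3, Lemma 2.5].

**Lemma 2.4** *Let $S$ be a set of labeled examples. Suppose that for every distribution on $S$ some concept in $\mathcal C^{(K)}$ has error at most $1/(4d)$. Then some concept in $\mathcal C^{(2K)}$ is consistent with $S$.*

**Proof.** Put $D_0=X$ and
$$P_i=\{x\in D_{i-1}:(x,\ell_i)\in S\},\qquad D_i=\mathrm{CL}(P_i). \tag{2}$$
The sets $D_i$ decrease. An example whose point lies in $D_i\setminus D_{i+1}$ has label $\ell_i$. So if $D_{2K+1}=\emptyset$, then $\langle D_1,\dots,D_{2K}\rangle$ is consistent with $S$.

Otherwise let $B_i\neq\emptyset$ be a basis of $P_i$ for $1\le i\le 2K+1$. Draw $i$ uniformly, then $x$ uniformly from $B_i$, and output $(x,\ell_i)$. Take any concept in $\mathcal C^{(K)}$, with level function $\lambda$. Call an index $i\ge1$ *bad* if this concept gives some point of $B_i$ a label other than $\ell_i$, and let $b$ be the number of bad indices.

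Put $\mu_0=0$ and $\mu_i=\lambda(B_i)=\lambda(D_i)$. Then $0=\mu_0\le\mu_1\le\dots\le\mu_{2K+1}\le K$. If $i$ is not bad, then $\mu_i\equiv i \pmod 2$. Hence $\mu_i>\mu_{i-1}$ whenever neither $i-1$ nor $i$ is bad. This gives $2K+1-2b\le K$. The error of the concept is therefore at least
$$\frac{b}{(2K+1)d}\ \ge\ \frac{K+1}{2(2K+1)d}\ >\ \frac1{4d},$$
contrary to the assumption. □

Now let $(F_y)_{y\in Y}$ be a finite family of concepts on $X$. We call pairs $(x_1,y_1),\dots,(x_m,y_m)$ a *matching of size $m$* if
$$F_{y_j}(x_i)\ne F_{y_j}(x_j)\qquad\text{for all } i\ne j.$$
One large matching proves nothing, as the class of singletons shows. The next theorem says that large matchings are an obstacle if they contain almost all pairs.

**Theorem 2.5** *Let $G\subseteq X\times Y$ be partitioned into matchings of size $m$. Suppose that for each $y$ at most $\delta|X|$ points $x$ have $(x,y)\notin G$. If $\mathcal C$ is intersection-closed with VC-dimension at most $d$, and $\delta\le 1/(2d)$, then*
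$$\big|\{y\in Y: F_y\in\mathcal C^{(K)}\}\big|\ \le\ \frac{16(K+1)d^2}{m}\,|Y|.$$

**Proof.** Let $Y'$ be the set on the left, and fix a level function $\lambda_y$ for each $y\in Y'$. For non-empty $A\subseteq X$ let
$$\mathrm{Out}(A)=\{(x,y)\in A\times Y':\ \lambda_y(x)=\lambda_y(A)\}.$$
For each concept this set records the points of $A$ that lie on the outermost level met by $A$. We show that $\mathrm{Out}(A)\cap G$ is small for every $A$. We then find sets $A$ for which it is large in comparison with $Y'$. The difficulty is that the same $A$ has to serve many concepts.

*Step 1: a matching has at most $d$ pairs in $\mathrm{Out}(A)$.* Let $(x_j,y_j)$, $j\in J$, be these pairs, and assume $|J|\ge2$. For distinct $i,j\in J$ we have $\lambda_{y_j}(x_i)\ge\lambda_{y_j}(x_j)$, because $x_i\in A$. The inequality is strict, because $F_{y_j}$ labels the two points differently. So shell number $\lambda_{y_j}(x_j)+1$ of $F_{y_j}$ contains every $x_i$ with $i\in J\setminus\{j\}$ and does not contain $x_j$. The intersections of these shells shatter $\{x_j:j\in J\}$, and thus $|J|\le d$. There are at most $|X||Y|/m$ matchings in the partition, so
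$$|\mathrm{Out}(A)\cap G|\le \frac{d\,|X||Y|}{m}. \tag{3}$$

*Step 2: peeling an unlabeled sample.* Let $L=4(K+1)$ and $t=dL$. Draw $z_1,\dots,z_t$ independently and uniformly from $X$. Put $I_1=[t]$ and, for $1\le u\le L$,
$$B_u=\mathrm{Bas}(I_u),\qquad A_u=\mathrm{CL}(B_u)=\mathrm{CL}(I_u),\qquad I_{u+1}=I_u\setminus B_u.$$
Since $|B_u|\le d$, the sets $B_1,\dots,B_L$ are non-empty. They are disjoint, and $A_1\supseteq\dots\supseteq A_L$.

For $i\in[t]$ let $A^{(i)}_1,\dots,A^{(i)}_{L-1}$ be the closures obtained by starting the same process from $[t]\setminus\{i\}$. They are non-empty and independent of $z_i$. By Fact 1.1 and induction on $u$,
$$A_u^{(i)}=A_u\qquad\text{if } i\notin B_1\cup\dots\cup B_u. \tag{4}$$

Let $T$ be the number of triples $(i,u,y)$ with $i\in[t]$, $1\le u<L$, and $(z_i,y)\in \mathrm{Out}(A_u^{(i)})\cap G$. By independence and (3),
$$\mathbf E\,T\le tL\cdot\frac{d|Y|}{m}=\frac{d^2L^2|Y|}{m}. \tag{5}$$

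*Step 3: a lower bound on $\mathbf E\,T$.* Fix $y\in Y'$. The numbers $\lambda_y(A_1)\le\dots\le\lambda_y(A_L)$ lie between $0$ and $K$. So $\lambda_y(A_u)=\lambda_y(A_{u+1})$ for at least $L-1-K=3L/4$ values of $u$.

For each such $u$, equation (1) gives an index $i\in B_{u+1}$ with $\lambda_y(z_i)=\lambda_y(A_{u+1})$. Then $(z_i,y)\in\mathrm{Out}(A_u)$, and $A_u=A^{(i)}_u$ by (4). Different values of $u$ give different indices $i$. Each of these triples is counted in $T$ unless $(z_i,y)\notin G$, and the expected number of indices $i$ with $(z_i,y)\notin G$ is at most $\delta t\le L/2$.

Summing over $y$ gives $\mathbf E\,T\ge |Y'|L/4$. With (5) we obtain $|Y'|\le 4d^2L|Y|/m$, as claimed. □

All our applications use one family. Let $a\le q$ be a prime power and let $X=[q]^r$. Let $Y$ consist of the tuples $y=(y_1,\dots,y_r)$ of $(a-1)$-element subsets of $[q]$, and put
$$Z(x,y)=|\{j:x_j\in y_j\}|.$$
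For an integer $k\ge0$ and a number $w>k$, say that a concept *separates $k$ from $w$ at $y$* if it gives one label to all $x$ with $Z(x,y)\le k$ and the other label to all $x$ with $Z(x,y)\ge w$. For $a=2$ the matchings in the next lemma are essentially those of Alon, Moitra, and Sudakov [1].

**Lemma 2.6** *Suppose there is a linear code over $\mathrm{GF}(a)$ of length $r-k$ with $m$ words and minimum distance at least $w$. If for every $y\in Y$ some concept in $\mathcal C^{(K)}$ separates $k$ from $w$ at $y$, then*
$$d>\frac1{2\delta}\quad\text{or}\quad 16(K+1)d^2\ge m,\qquad\text{where }\ \delta=\binom r{k+1}\Big(\frac{a-1}{q}\Big)^{k+1}.$$

**Proof.** Let $F_y$ be the separating concept, and let $G=\{(x,y):Z(x,y)\le k\}$. By the union bound, for each $y$ at most $\delta|X|$ points have $(x,y)\notin G$.

For $(x,y)\in G$ let $V$ consist of the first $r-k$ indices $j$ with $x_j\notin y_j$. The *frame* of $(x,y)$ consists of $V$, the $a$-element sets $U_j=y_j\cup\{x_j\}$ for $j\in V$, and the pairs $(x_j,y_j)$ for $j\notin V$.

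Fix a frame and identify each $U_j$ with $\mathrm{GF}(a)$. The pairs with this frame correspond bijectively to the words $c\in\mathrm{GF}(a)^V$: the pair $(x^c,y^c)$ has $x^c_j=c_j$ and $y^c_j=U_j\setminus\{c_j\}$ for $j\in V$. If $c_j\ne c'_j$, then $x^c_j\in y^{c'}_j$. So for distinct words $c,c'$ in one coset of the code,
$$Z(x^c,y^{c'})\ge w\qquad\text{and}\qquad Z(x^{c'},y^{c'})\le k.$$
Each coset is therefore a matching of size $m$. These matchings partition $G$, and Theorem 2.5 gives the claim. □

For $a=2$ we regard $y$ as an element of $[q]^r$, so that $Z(x,y)$ counts the coordinates in which $x$ and $y$ agree.

**Corollary 2.7** *Let $a=2$ and $0\le k\le r/10$. If for every $y$ some concept in $\mathcal C^{(K)}$ separates $k$ from $r/5$ at $y$, then*
$$d>\frac12\Big(\frac{(k+1)q}{er}\Big)^{k+1}\quad\text{or}\quad 16(K+1)d^2\ge 2^{r/7}.$$

**Proof.** The binary entropy of $1/4$ is less than $5/6$. So by the Gilbert–Varshamov bound there is a binary linear code of length $r-k$ with minimum distance greater than $(r-k)/4\ge r/5$ and with at least $2^{(r-k)/6}\ge2^{r/7}$ words. Apply Lemma 2.6 and use $\binom r{k+1}\le(er/(k+1))^{k+1}$. □

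We now prove Theorem 2.2. We may assume that $n$ is large. By Lemma 2.4 every target lies in $\mathcal C^{(2K)}$; in case (d) it agrees with a concept in $\mathcal C^{(2K)}$ on all points with the stated margin. So we apply the results above with $2K$ shells, and use $16(2K+1)d^2\le48Kd^2$.

In (a), (b), and (d) we have $rq\le n$ and use the *unary encoding* of $[q]^r$ in $\{0,1\}^n$. In it the variable $u_{j,c}$ is 1 exactly if $x_j=c$, and unused variables are 0. Let $T_{y,k}$ be the concept "fewer than $k$ of the $r$ variables $u_{j,y_j}$ are 1". If $1\le k\le r/10$, it separates $k-1$ from $r/5$ at $y$. So if all $T_{y,k}$ belong to $\mathcal F$, then
$$d>\frac12\Big(\frac{kq}{er}\Big)^{k}\quad\text{or}\quad 48Kd^2\ge2^{r/7}. \tag{6}$$

(a) Each $T_{y,k}$ is a $k$-CNF formula. Let $r=\lceil7\log(48Kn^{2k})\rceil$, so that $10k\le r=O(\log(nK))$. If $d\ge n^k$ or $r>n/2$, the claim is trivial. Otherwise put $q=\lfloor n/r\rfloor\ge2$. The second alternative of (6) fails, and so $d>\frac12\big(kn/(2er^2)\big)^k$.

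(b) A decision tree for $T_{y,k}$ reads the $r$ variables in turn and stops when it has found $k$ ones. A leaf is determined by the set of ones found, so there are at most $\sum_{i\le k}\binom ri\le(er/k)^k$ leaves. Take
$$b=\lceil\log n\rceil,\qquad k=\Big\lfloor\frac{\log n}{\log(eb)}\Big\rfloor,\qquad r=kb,\qquad q=\lfloor n/r\rfloor.$$
Then the tree has at most $n$ leaves, and (6) gives $d\ge n^{k/2}$ or $48Kd^2\ge n^{k/7}$.

(c) Let $r=\lfloor\sqrt n\rfloor$ and $q=2^r$, and encode each $x_j$ in binary on its own $r$ variables. The concept "$x_j=y_j$ for some $j$" is a read-once DNF formula, and it separates 0 from 1 at $y$. Lemma 2.6 with the code $\mathrm{GF}(2)^r$ gives $d>2^r/(2r)$ or $48Kd^2\ge2^r$.

(d) Let $q=60$, $r=\lfloor n/60\rfloor$, and $k=\lfloor r/10\rfloor$. Let $v$ have weight $0.85$ on the variables $u_{j,y_j}$, weight $-0.15$ on the other $u_{j,c}$, and weight 0 on unused variables. For the encoding $u$ of $x$ we have
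$$v\cdot u=Z(x,y)-0.15r,\qquad \|v\|_2\|u\|_2=\sqrt{2.05}\,r<1.5r.$$
Points with $Z\le k$ have $v\cdot u\le-0.05r$, and points with $Z\ge r/5$ have $v\cdot u\ge0.05r$. Both kinds have the stated margin. Since $(k+1)q/(er)>2$, Corollary 2.7 gives $d>2^k$ or $48Kd^2\ge2^{r/7}$. This completes the proof of Theorem 2.2.

### 2.2 Discussion and related results

The bounds are close to what the classical representations achieve.

- The $k$-CNF formulas are intersection-closed with $d=O(n^k)$, and their nested differences contain the $k$-decision lists.
- A decision tree with $n$ leaves is a $(\log n)$-decision list [5], which gives $Kd=n^{O(\log n)}$.
- A DNF formula of polynomial size is an $O(\sqrt n\log n)$-decision list [6], which gives $Kd=2^{O(\sqrt n\log^2n)}$.
- A maximal chain of subsets of $\{0,1\}^n$ expresses every concept with $d=1$ and $K\le2^n+1$.

In particular, the optimal size of nested differences for polynomial-size DNF formulas is $2^{\tilde\Theta(\sqrt n)}$.

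The other general method of distribution-free learning embeds the targets into halfspaces. Its limits are known. Parities need exponential dimension [8]. DNF formulas of polynomial size have an embedding of dimension $2^{\tilde O(n^{1/3})}$ [13], and Razborov and Sherstov [16] showed that this is essentially optimal. Theorem 2.2 gives the corresponding limits for closures. It shows that each of the two methods can be exponentially worse than the other, and that closures cannot match halfspaces on DNF formulas.

For a single shell, the connection between matchings and the VC-dimension of the intersection closure is known. It is used by Rubinstein and Rubinstein [18], and it underlies the semi-equations of Chernikov and Mennen [7]. Large monochromatic rectangles under product distributions were used by Impagliazzo and Williams [11] for lower bounds that apply to decision lists. Our sets $\mathrm{Out}(A)$ play a similar role, and the leave-one-out step follows the pattern of [9].

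For arbitrary intersection-closed classes, however, rectangles give no lower bound, and neither does counting. To see this, choose $2^n$ concepts on $2^n$ points uniformly at random. If their intersections shatter $v=2n+1$ points, then there are $v$ concepts, each of which omits a different one of these points and contains the others. This has probability at most $2^{2nv-v^2}=2^{-v}$. So almost every such class has a representation with $K=1$ and $d\le2n$, although it has no large monochromatic rectangles. By this measure halfspaces are exponentially harder than a typical class.

Part (a) limits the noise rate that can be obtained from Auer's theorem, and other methods can do better. For monomials with adversarial label noise, Awasthi, Blum, and Sheffet [4] come within a factor $O(n^{1/3+\alpha})$ of the optimal error, for any fixed $\alpha>0$.

## 3 The cost of noisy counterexamples in on-line learning

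Auer [3, Theorem 3.2] proved a lower bound on the cost of noise for a specially chosen class, the linear sub-spaces. It applies to learners whose hypotheses are nested differences of that same class. We prove a lower bound for rectangles and monomials that allows the learner to choose any underlying class.

We bound $K$ and $d$ by a parameter $s$. This includes hypotheses of unrestricted depth over any class on which the Closure Algorithm makes at most $s$ mistakes, because such a class has VC-dimension at most $s$, and $s$ shells always suffice [3, Corollary 1.6].

**Theorem 3.1** *Let $n\ge16$. Let $A$ be a deterministic on-line learner whose hypotheses lie in $\mathcal C^{(K)}$, where $\mathcal C$ is any intersection-closed class with VC-dimension at most $d$, and $K,d\le s$. Then the following hold for all $N\ge0$.*

*(a) If the domain is $[2n^3]^n$ and $\mathcal F$ is the class of nested differences of at most $4n$ axis-parallel rectangles, then*
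$$\mathrm{MB}(A,\mathcal F,N)\ \ge\ \frac{n}{3\lceil\log(32s^3)/\log n\rceil}\,(N+1)-1.$$

*(b) If the domain is $\{0,1\}^n$ and $\mathcal F$ is the class of monomials with at most $\lceil4\log n\rceil$ literals, then*
$$\mathrm{MB}(A,\mathcal F,N)\ \ge\ \frac{\lfloor\sqrt n\rfloor}{\lceil4\log n\rceil\,\lceil\log(32s^3)\rceil}\,(N+1)-1.$$

On the targets in (b), Winnow makes only $O(N\log n+\log^2n)$ mistakes [14]. In (a) the coefficient of $N$ is $\Omega(n)$ when $s$ is polynomial in $n$. Rectangles have VC-dimension at most $2n$, so the following application of the weighted majority technique [15] shows that this order is optimal. We make no claim about its running time.

**Proposition 3.2** *For every intersection-closed class $\mathcal C$ with VC-dimension at most $d$ there is a learner $A$ with hypotheses in $\mathcal C^{(2K)}$ and $\mathrm{MB}(A,\mathcal C^{(K)},N)\le6d\,(N+\log|\mathcal C^{(K)}|)$.*

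Finally we consider Auer's algorithm XInclusionExclusion. It keeps sets $S_1,\dots,S_p$ and proposes $\langle \mathrm{CL}(S_1),\dots,\mathrm{CL}(S_p)\rangle$. A counterexample is added to the first $S_i$ whose closure does not contain it, or else starts a new set. One might hope that the algorithm does well on particular targets even when $\mathcal C$ is very large. The next theorem makes no assumption on the size of $\mathcal C$.

**Theorem 3.3** *For every intersection-closed class on $\{0,1\}^n$, the worst-case number of mistakes of* XInclusionExclusion *without noise is $n^{\Omega(\log n/\log\log n)}$ on decision trees with at most $n$ leaves, $2^{\Omega(\sqrt n)}$ on read-once DNF formulas, and $2^{\Omega(n)}$ on halfspaces.*

In the proofs we use the following term. Given a probability distribution on the targets, an example $(x,l)$ is *$R$-agreed* if a random target $F$ has $F(x)\ne l$ with probability at most $1/R$.

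**Proof of Proposition 3.2.** Give each concept in $\mathcal C^{(K)}$ weight 1, and halve its weight whenever it disagrees with a counterexample. The normalized weights form a distribution. Under any distribution on the $4d$-agreed examples, a random concept has expected error at most $1/(4d)$. By Lemma 2.4 some hypothesis in $\mathcal C^{(2K)}$ is consistent with all these examples, and the learner proposes it.

A counterexample is then not $4d$-agreed, so the total weight is multiplied by at most $1-1/(8d)$. After $M$ counterexamples the target still has weight at least $2^{-N}$. Hence $2^{-N}\le|\mathcal C^{(K)}|e^{-M/(8d)}$, and the bound follows from $8\ln2<6$. □

**Proof of Theorem 3.3.** Suppose the algorithm makes at most $M\ge1$ mistakes on each $F\in\mathcal F$. Define $P_i$ and $D_i$ by (2), where $S$ is the set of all examples labeled by $F$.

We present counterexamples in stages $i=1,2,\dots$. In stage $i$ we present points of $P_i\setminus \mathrm{CL}(S_i)$ for as long as there are any. By induction $\mathrm{CL}(S_j)=D_j$ for $j<i$, so the hypothesis gives such a point the label $\ell_{i-1}$. The point is thus a counterexample and is added to $S_i$.

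Each stage with $P_i\neq\emptyset$ causes a mistake. Hence $D_{M+1}=\emptyset$ and $F=\langle D_1,\dots,D_M\rangle$. Moreover, stage $i$ may begin with all the points of any shattered subset of $P_i$, so such a subset has at most $M$ points. Since $D_i\subseteq P_i\cup P_{i+1}$ for $i\ge1$, a shattered subset of $D_i$ has at most $2M$ points.

Let $\mathcal C'\subseteq\mathcal C$ consist of $X$ and all intersections of sets $D_i$ with $i\ge1$, taken over all $F\in\mathcal F$. If $\mathcal C'$ shatters $W$ and $x\in W$, then $W\setminus\{x\}$ lies in one of these sets $D_i$. So $\mathcal C'$ has VC-dimension at most $2M+1$, and $\mathcal F\subseteq\mathcal C'^{(M)}$. Theorem 2.2 now bounds $M(2M+1)$ from below. □

### 3.1 Proof of Theorem 3.1

The adversary is the averaging adversary of Angluin [2] and Auer [3]. What has to be added is a distribution on the targets that defeats the given hypothesis class. Lemma 2.6 provides one.

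**Lemma 3.4** *If for some distribution on $\mathcal F$ no hypothesis of $A$ is consistent with all $R$-agreed examples, then $\mathrm{MB}(A,\mathcal F,N)\ge R(N+1)-1$.*

**Proof.** Answer each hypothesis with an $R$-agreed counterexample, for $T=\lceil R(N+1)\rceil-1$ trials. A random target disagrees with at most $T/R<N+1$ of them in expectation. So for some target at most $N$ of them are noisy. □

*Part (a).* Let $k=\lceil\log(32s^3)/\log n\rceil$. If $3k\ge n$, the claim follows from $\mathrm{MB}\ge N$. So assume $3k<n$. Put $r=n$ and $q=2n^3$, and let $a$ be a power of two with $n\le a<2n$.

The Reed–Solomon code over $\mathrm{GF}(a)$ of length $n-k$ and dimension $k+1$ has minimum distance $w=n-2k>k$. In Lemma 2.6 we then have
$$m=a^{k+1}\ge n^{k+1}>32s^3\ge16(K+1)d^2$$
and
$$\delta\le n^{k+1}\cdot n^{-2(k+1)}=n^{-(k+1)}\le\frac1{2d}.$$
Both alternatives of the lemma fail. So there is a $y$ at which no concept in $\mathcal C^{(K)}$ separates $k$ from $n-2k$.

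For this $y$ draw $j\in[n]$ uniformly and take the target $\{x:x_j\in y_j\}$. If $c_1<\dots<c_{a-1}$ are the elements of $y_j$, then this target is the nested difference of the $2(a-1)<4n$ rectangles
$$\{x_j\ge c_1\},\ \{x_j> c_1\},\ \dots,\ \{x_j\ge c_{a-1}\},\ \{x_j> c_{a-1}\}.$$
It contains a given point $x$ with probability $Z(x,y)/n$. Let $R=n/(2k)$. Then $(x,-)$ is $R$-agreed whenever $Z(x,y)\le k$, and $(x,+)$ is $R$-agreed whenever $Z(x,y)\ge n-2k$. By the choice of $y$ no hypothesis is consistent with all these examples, and Lemma 3.4 applies.

*Part (b).* Let
$$r=q=\lfloor\sqrt n\rfloor,\qquad k=\lceil\log(32s^3)\rceil,\qquad h=\lceil4\log n\rceil,\qquad R=\frac r{hk}.$$
If $k>r/10$, then $R<1$ and the claim is trivial. Otherwise use the unary encoding. Since $k+1\ge6>2e$, we have
$$\frac12\Big(\frac{k+1}e\Big)^{k+1}\ge2^k\ge d\qquad\text{and}\qquad 2^{r/7}>2^k\ge16(K+1)d^2.$$
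By Corollary 2.7 there is a $y$ at which no concept in $\mathcal C^{(K)}$ separates $k$ from $r/5$.

Draw $h$ indices $j\in[r]$ independently and uniformly, and take as target the conjunction of the corresponding literals $\neg u_{j,y_j}$. A point with $Z(x,y)\le k$ is rejected with probability at most $hk/r=1/R$. A point with $Z(x,y)\ge r/5$ is accepted with probability at most $(4/5)^h\le1/n\le1/R$. Again no hypothesis is consistent with all $R$-agreed examples, and Lemma 3.4 completes the proof.

## 4 Conclusion

We determined, up to logarithmic factors in the exponent, how large nested differences must be to express decision trees, DNF formulas, and halfspaces, whatever the underlying class. We also showed that no choice of this class with polynomial $K$ and $d$ removes the essentially linear dependence on the dimension for nested differences of rectangles. This holds both for the guaranteed noise rate and for the on-line cost of a noisy counterexample.

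Three questions are left open.

1. For monomials, the on-line cost of a noisy counterexample with hypotheses of polynomial size lies between $\tilde\Omega(\sqrt n)$ and $O(n)$. We do not know its order.
2. Our bounds for approximate representations assume a fixed underlying class. They do not cover a class that is drawn at random or adapted to the distribution.
3. We have not decided whether an efficient algorithm of a different kind tolerates a malicious noise rate $\epsilon/n^{1-c}$, for some fixed $c>0$, on nested differences of arbitrarily many rectangles.
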